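# Strict Saddles in Nonlinear Predictive Coding: An Answer by Variable Elimination

Claude

*Autonomous unpublished manuscript*

## Abstract

Predictive coding trains a network by minimizing an energy over the hidden activities and then updating the weights on the reduced landscape. Innocenti et al. (2024) conjectured that every saddle of this landscape is strict. Their proofs cover certain saddles of linear networks, and their evidence for nonlinear networks is experimental. We prove the conjecture for generic data in two nonlinear settings, at every depth and for all widths.

For a tanh network with $p$ weights, fix any labels that still span the output space after any $2p-1$ samples are deleted. One-hot labels are allowed. Then, for almost all inputs, every saddle is strict and the local minima are finite in number. For a network whose last hidden layer is rectified, every saddle is strict and every local minimum is global, for all inputs, all sample sizes and almost all labels. Some genericity is necessary in both cases. The proofs combine the conservation of Hessian inertia under variable elimination with Ax's transcendence theorem and with transversality on the Grassmannian.

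## 1 Introduction

Predictive coding trains a neural network in two phases (Rao and Ballard, 1999; Whittington and Bogacz, 2017). The hidden activities first relax to a minimum of an energy, and the weights then take a gradient step. It is therefore a variable elimination method, and its behavior depends on the saddle points of a reduced objective.

Let $X\in\mathbb R^{d_0\times N}$ hold the inputs and $Y\in\mathbb R^{d_L\times N}$ the labels, where $L\ge2$. The weights are $W=(W_1,\dots,W_L)\in\mathbb R^p$, with $W_\ell\in\mathbb R^{d_\ell\times d_{\ell-1}}$. The activities are $Z=(Z_1,\dots,Z_{L-1})$, with $Z_\ell\in\mathbb R^{d_\ell\times N}$, and $Z_0=X$. The joint energy and the *equilibrated energy* are

$$
\mathcal E(W,Z)=\frac12\sum_{\ell=1}^{L-1}\|Z_\ell-\phi_\ell(W_\ell Z_{\ell-1})\|^2+\frac12\|Y-W_LZ_{L-1}\|^2,\qquad F(W)=\min_Z\mathcal E(W,Z). \tag{1}
$$

The minimum exists because bounds on the energy and the weights bound the activities, layer by layer. Backpropagation instead minimizes the squared loss, which is the value of $\mathcal E$ at the forward pass.

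A scalar tanh network with $L=3$ and one sample $x=y=1$ shows the difference. Its squared loss is $\frac12-w_1w_2w_3$ plus higher-order terms, so the origin is a saddle with zero Hessian. In contrast, $F(0,0,w_3)=1/(2+2w_3^2)$ has negative curvature there. A critical point with negative curvature is called a *strict saddle*. Innocenti et al. (2024) conjectured a positive answer to the following question.

*Are all saddles of the equilibrated energy strict?*

A second example shows that some data must be excluded. Take $L=2$, all widths equal to one, $X=(1,1)$ and $Y=(\frac12,-\frac12)$. Eliminating the activities gives

$$
F(w_1,w_2)=\frac14+\frac{w_2^2}{1+w_2^2}\Big(\phi_1(w_1)^2-\frac14\Big). \tag{2}
$$

For both tanh and ReLU, the point with $w_2=0$ and $\phi_1(w_1)=\frac12$ is a saddle with zero Hessian. Repeating both samples does not remove it.

We show that such data are exceptional. Theorem 1 treats tanh networks with fixed labels, generic inputs and sufficiently many samples. Theorem 2 treats rectified networks with fixed inputs, generic labels and any number of samples.

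For nonlinear networks $F$ need not be differentiable, so we use a definition that applies everywhere. Call $W$ **escapable** if some smooth curve $\gamma$ with $\gamma(0)=W$ and some $c>0$ satisfy

$$
F(\gamma(t))\le F(W)-ct^2\qquad\text{for all small }t>0 .
$$

A critical point at which $F$ is twice differentiable is escapable exactly when it is a strict saddle. The conjecture thus holds whenever every point is either escapable or a local minimum.

Norms are Euclidean or Frobenius. Activations act entrywise, as do squares and the product $\odot$. "Almost every" refers to Lebesgue measure.

## 2 Related Work and Analysis

Variable elimination goes back to Golub and Pereyra (1973). Our starting point is the analysis of Gan et al. (2025). They use the fact that the reduced Hessian is a Schur complement to show that elimination conserves the numbers of negative and zero eigenvalues. They also reduce matrix factorization to a problem on the Grassmannian. We use both ideas. Their paper does not consider predictive coding.

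The squared loss of a deep linear network has non-strict saddles (Kawaguchi, 2016), which Achour et al. (2024) classified. For linear predictive coding, Innocenti et al. (2024) found $F$ in closed form. They proved strictness at the critical points with $W_L=0$ and $W_{L-1}\cdots W_1=0$, and supported their conjecture with experiments on linear and nonlinear networks. The later width and depth analysis of Innocenti et al. (2026) also has theory for linear networks and experiments for nonlinear ones. The energy (1) appears in the method of auxiliary coordinates as well (Carreira-Perpiñán and Wang, 2014).

The closest work in technique is that of Sontag (1996). For tanh networks with one hidden layer and generic data, he proved that the critical points of the squared loss represent finitely many functions. Our count of about $2p$ samples follows his. The use of poles to distinguish neurons comes from the literature on identifiability (Fefferman, 1994; Fukumizu, 1996; Vlačić and Bölcskei, 2021). Extracting negative curvature from a rank-deficient factor is standard in low-rank optimization (Journée et al., 2010). The transversality argument in Section 3.4 is the smooth version of Kleiman's (1974).

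Two obstacles remain after this work. First, identifiability fails at networks with zero or duplicated neurons, and the flat saddle at the origin is such a network. Second, equilibrium activities are defined implicitly and can have several branches, so their poles are not available for inspection. We handle the first obstacle with the Hessian of the joint energy and the second with a theorem of Ax.

## 3 Main results

We use three published results.

**Fact 1 (Haynsworth, 1968).** A symmetric matrix with a positive definite principal block has the same numbers of negative and zero eigenvalues as the Schur complement of that block.

Call a set or map *definable* if it is given by a first-order formula over $\mathbb R$ using real constants, $+$, $\times$, $<$ and $\exp$.

**Fact 2 (Wilkie, 1996; van den Dries and Miller, 1994; van den Dries, 1998).** A definable set with empty interior has closure of measure zero, and a discrete definable set is finite. A definable family of nonempty sets has a definable selection. The domain of a definable map splits into finitely many definable analytic manifolds, on each of which the map is analytic.

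**Fact 3 (Ax, 1971, Theorem 3).** Let $\eta_1,\dots,\eta_r$ be real analytic functions on a ball, linearly independent over $\mathbb Q$ modulo constants. If their Jacobian has generic rank $\rho$, then $\mathbb R(\eta_1,\dots,\eta_r,\exp\eta_1,\dots,\exp\eta_r)$ has transcendence degree at least $r+\rho$ over $\mathbb R$.

### 3.1 Foundations: Second-Order Points of the Joint Energy

In Sections 3.1–3.3 every activation is tanh. For hidden layers, write

$$
U_\ell=W_\ell Z_{\ell-1},\qquad T_\ell=\tanh U_\ell,\qquad E_\ell=Z_\ell-T_\ell,\qquad G_\ell=(1-T_\ell^2)\odot E_\ell ,
$$

and put $G_L=E_L=Y-W_LZ_{L-1}$. The columns belonging to one sample are denoted $x,y,z_\ell,u_\ell,\tau_\ell,e_\ell,g_\ell$. The gradients are

$$
\nabla_{W_\ell}\mathcal E=-G_\ell Z_{\ell-1}^T,\qquad \nabla_{Z_\ell}\mathcal E=E_\ell-W_{\ell+1}^TG_{\ell+1}. \tag{3}
$$

Call $(W,Z)$ a *second-order point* if $\nabla\mathcal E=0$ and $\nabla^2\mathcal E\succeq0$. At such a point, every direction of zero curvature lies in the kernel of the Hessian.

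**First question.** *The energy is not convex in the activities. Can they still be eliminated smoothly at a second-order point?*

**Proposition 1 (Regularity at Second-Order Points).** *For any data, every second-order point has the following properties.*

*(i) If $1\le\ell<L$ and $E_{\ell+1}\neq0$, then $Z_\ell$ and $T_\ell$ have full row rank.*

*(ii) The activity Hessian $\nabla_Z^2\mathcal E$ is positive definite.*

*Proof.* (i) Suppose $c^TZ_\ell=0$ with $c\ne0$. For any $b$, adding a multiple of $bc^T$ to $W_{\ell+1}$ leaves $\mathcal E$ unchanged, so this direction lies in the kernel of the Hessian. The derivative of $\nabla_{Z_\ell}\mathcal E$ along it is $-cb^TG_{\ell+1}$. Hence $G_{\ell+1}=0$, and so $E_{\ell+1}=0$, a contradiction.

Next, (3) gives $E_\ell Z_\ell^T=W_{\ell+1}^TG_{\ell+1}Z_\ell^T=0$. If $c^TT_\ell=0$, then $\|c^TZ_\ell\|^2=c^TE_\ell Z_\ell^Tc=0$, so $c=0$.

(ii) The activity Hessian has one diagonal block per sample. Let $(\zeta_1,\dots,\zeta_{L-1})$ be a null vector of one block, put $\zeta_0=0$, and use dots for derivatives along this vector. It lies in the kernel of the full Hessian, so

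$$
\dot e_\ell=W_{\ell+1}^T\dot g_{\ell+1}\quad(\ell<L),\qquad \dot g_\ell z_{\ell-1}^T+g_\ell\zeta_{\ell-1}^T=0\quad(\ell\le L). \tag{4}
$$

We show by induction that $z_\ell=0$ or $\zeta_\ell=0$ for each $\ell<L$. This holds for $\ell=0$.

- If $z_{\ell-1}\ne0$, then $\zeta_{\ell-1}=0$. By (4), $0=\dot g_\ell=(1-\tau_\ell^2)\odot\zeta_\ell$, so $\zeta_\ell=0$.
- If $z_{\ell-1}=0$ and $z_\ell\ne0$, then $g_\ell=e_\ell=z_\ell$. By (4), $\zeta_{\ell-1}=0$, so $\dot e_\ell=\zeta_\ell$. Multiply the second identity in (4), at index $\ell+1$, by $W_{\ell+1}^T$. This gives $\zeta_\ell z_\ell^T+z_\ell\zeta_\ell^T=0$, so $\zeta_\ell=0$.

Since $\tanh''(0)=0$, it follows that

$$
\ddot e_\ell=-\tanh''(W_\ell z_{\ell-1})\odot(W_\ell\zeta_{\ell-1})^2=0\qquad(\ell<L).
$$

Also $\ddot e_L=0$. The curvature along $\zeta$ is therefore $\sum_\ell\|\dot e_\ell\|^2$, and it is zero. Thus $\zeta_\ell=(1-\tau_\ell^2)\odot W_\ell\zeta_{\ell-1}$ for all $\ell<L$, which forces $\zeta=0$. ∎

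**Remark 1.** Part (ii) supplies the hypothesis needed by Gan et al. (2025). Near a second-order point, the implicit function theorem eliminates the activities, and Fact 1 applies to the reduced Hessian.

### 3.2 Separating the Layers: What an Equilibrium Reveals about the Weights

**Second question.** *Which weight perturbations change the reduced energy of a sample by an amount that does not depend on its input?*

Fix $W$ and a label $y$. A *branch* is an analytic map $x\mapsto(z_1,\dots,z_{L-1})$, defined on an open ball of $\mathbb R^{d_0}$, that satisfies $e_\ell=W_{\ell+1}^Tg_{\ell+1}$ for all $\ell<L$. Put $\tau_0=z_0=x$. For $0\le j\le L-1$, say that a branch has **type $j$** if:

- $e_1,\dots,e_j$ vanish identically;
- the entries of $\tau_j$ are linearly independent over $\mathbb R$;
- for $j<\ell<L$, the rows of $W_\ell$ are nonzero and no two agree up to sign.

Let $K_\ell$ be the field of functions generated over $\mathbb R$ by the entries of $\tau_\ell,\dots,\tau_{L-1}$, with $K_L=\mathbb R$. With $S=I+W_LW_L^T$, the branch equations give

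$$
g_L=S^{-1}(y-W_L\tau_{L-1}),\qquad g_\ell=(1-\tau_\ell^2)\odot W_{\ell+1}^Tg_{\ell+1},\qquad z_\ell=\tau_\ell+W_{\ell+1}^Tg_{\ell+1}. \tag{5}
$$

Consequently, for $1\le\ell\le L-1$,

$$
z_{\ell-1}-\tau_{\ell-1},\quad g_\ell,\dots,g_L,\quad z_\ell,\dots,z_{L-1}\quad\text{have entries in }K_\ell . \tag{6}
$$

**Proposition 2 (Independence of the Layers).** *The following hold on a branch of type $j$.*

*(i) For $j\le\ell\le L-1$, the constant $1$, the entries $\tau_{\ell,a}$ and, if $\ell\ge1$, the functions $1-\tau_{\ell,a}^2$ are linearly independent over $K_{\ell+1}$.*

*(ii) If a real polynomial vanishes identically at $\tau_{L-1}$, so do its even and odd parts.*

*(iii) If $j<L-1$ and the rows of $W_{L-1}$ are linearly independent over $\mathbb Q$, then the entries of $\tau_{L-1}$ are algebraically independent over $\mathbb R$.*

*Proof.* **Step 1: Transcendence.** Let $\Gamma_\ell$ be the additive group generated by the entries of $u_\ell$, modulo constants. Let $\Gamma=\Gamma_1+\dots+\Gamma_{L-1}$. This group is finitely generated and torsion-free. Take any basis $\eta_1,\dots,\eta_r$ of it, represented by integer combinations of preactivations, and put $t_b=\exp(2\eta_b)$. We claim that the entries of $x$ and $t$ are algebraically independent over $\mathbb R$.

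Each $\exp(2u_{\ell,a})$ is a constant times a Laurent monomial in $t$, so $K_1\subseteq\mathbb R(t)$. By (6), every $\eta_b$ lies in $\mathbb R(x,t)$. By Fact 3, $\mathbb R(\eta,t)$ has transcendence degree at least $r+\rho$, where $\rho$ is the generic Jacobian rank of $\eta$.

Choose $d_0-\rho$ coordinates of $x$ whose differentials complete those of $\eta$ to rank $d_0$. The differential of a function algebraic over a field lies in the span of the differentials of that field. Adjoining these coordinates one at a time therefore raises the transcendence degree each time. Thus $\mathbb R(x,t)$ has transcendence degree at least $d_0+r$, which proves the claim.

**Step 2: Splitting by layer.** Write $\Gamma_{>\ell}=\Gamma_{\ell+1}+\dots+\Gamma_{L-1}$. We prove three statements together by induction on $\ell$:

- $\Gamma=\Gamma_1\oplus\dots\oplus\Gamma_\ell\oplus\Gamma_{>\ell}$;
- any real linear combination of the entries of $\tau_\ell$ that lies in $K_{\ell+1}$ is zero;
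- assertion (i) holds at $\ell$ if $\ell\ge j$.

For $\ell=0$ they follow from Step 1.

Let $\ell\ge1$, and suppose $c^Tu_\ell\in K_\ell$ for a real vector $c$. By (6), $c^TW_\ell\tau_{\ell-1}$ lies in $K_\ell$, so it is zero by induction. If $\ell>j$, the entries of $\tau_{\ell-1}$ are independent, so $c^TW_\ell=0$. If $\ell\le j$, then $z_{\ell-1}=\tau_{\ell-1}$. Hence

$$
c^Tu_\ell\in K_\ell\ \Longrightarrow\ c^Tu_\ell=0,\quad\text{and also }c^TW_\ell=0\text{ when }\ell>j. \tag{7}
$$

Constants and all later preactivations lie in $K_\ell$. So $\Gamma_\ell\cap\Gamma_{>\ell}=0$, which is the first statement.

Choose a basis of $\Gamma$ adapted to this splitting. Let $\eta'$ be its part in $\Gamma_\ell$, represented by integer combinations of the entries of $u_\ell$, and put $\xi=\exp(2\eta')$. The field $K_{\ell+1}$ lies in the field generated by the exponentials belonging to $\Gamma_{>\ell}$. By Step 1, the entries of $\xi$ are therefore algebraically independent over $K_{\ell+1}$.

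Each $u_{\ell,a}$ differs by a constant from some integer combination $m_a^T\eta'$. That constant is zero by (7). Therefore

$$
\tau_{\ell,a}=\frac{\xi^{m_a}-1}{\xi^{m_a}+1}. \tag{8}
$$

Keep one representative of each nonzero $m_a$ up to sign. Suppose that $1$ and the corresponding functions $\tau_{\ell,a}$ and $1-\tau_{\ell,a}^2$ are dependent over $K_{\ell+1}$. Clearing denominators and comparing monomials in $\xi$ gives a linear system with real coefficients. So there is also a nontrivial real relation, valid as an identity in $\xi$.

Substitute $\xi_b=\exp(2\omega_bs)$, with $\omega$ chosen so that the numbers $\mu_a=|m_a^T\omega|$ are positive and distinct. We obtain a relation among $1$, $\tanh(\mu_as)$ and $\operatorname{sech}^2(\mu_as)$. Let $\mu$ be the largest $\mu_a$ that occurs in it. At $s=\mathrm i\pi/(2\mu)$, its two functions have poles of orders one and two, and all the others are regular. This is a contradiction.

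The representatives are thus independent, which gives the second statement. If $\ell\ge j$, all entries of $u_\ell$ are nonzero and distinct up to sign. This follows from the definition of type when $\ell=j$, and from that definition and (7) when $\ell>j$. The third statement follows, and (i) is proved.

**Step 3: The last hidden layer.** Replacing $\xi$ by its entrywise inverse in (8) changes the sign of $\tau_{L-1}$. This proves (ii). Under the hypothesis of (iii), (7) shows that the entries of $u_{L-1}$ form a basis of $\Gamma_{L-1}$. Step 1 then proves (iii). ∎

For a weight perturbation $V=(V_1,\dots,V_L)$, define on a branch

$$
\psi_V(x)=\sum_{\ell=1}^Lg_\ell^TV_\ell z_{\ell-1}. \tag{9}
$$

By (3), $-\psi_V$ is the derivative of the sample's energy in the direction $V$.

**Proposition 3 (Perturbations That the Input Cannot Detect).** *Fix $W$ and a family of branches of type $j$ whose labels span $\mathbb R^{d_L}$. Suppose that $\psi_V$ is constant on each branch.*

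*(i) We have $V_L=W_LV_L^TW_L$.*

*(ii) If $\max(j,1)\le\ell\le L-1$ and none of $W_{\ell+1},\dots,W_L$ has a zero column, then $\ell>j$ and $V_\ell=0$.*

*(iii) If $j<L-1$ and the rows of $W_{L-1}$ are linearly independent over $\mathbb Q$, then $V_L=0$.*

*Proof.* We first show that, on each branch,

$$
V_\ell^Tg_\ell=0\qquad(1\le\ell\le L-1). \tag{10}
$$

This is trivial for $\ell\le j$, where $g_\ell=0$. Let $\ell>j$, and assume (10) for all earlier indices. The earlier terms of (9) then vanish, so (6) gives $g_\ell^TV_\ell\tau_{\ell-1}\in K_\ell$. The entries of $V_\ell^Tg_\ell$ also lie in $K_\ell$. Proposition 2(i), at index $\ell-1$, yields (10).

**Proof of (i) and (iii).** Put $\hat y=S^{-1}y$ and $\hat\tau=(I+W_L^TW_L)^{-1}\tau_{L-1}$. By (5), $g_L=\hat y-W_L\hat\tau$ and $z_{L-1}=\hat\tau+W_L^T\hat y$. Only the last term of (9) remains, so

$$
\psi_V=\hat y^TV_LW_L^T\hat y+\hat y^T(V_L-W_LV_L^TW_L)\hat\tau-\hat\tau^TW_L^TV_L\hat\tau .
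$$

The middle term vanishes by Proposition 2(ii). The entries of $\hat\tau$ are linearly independent and the labels span, so (i) follows.

Under the hypothesis of (iii), Proposition 2(iii) shows that $V_L^TW_L$ is skew-symmetric. Then (i) gives

$$
\|V_L\|^2=\operatorname{tr}(V_L^TW_LV_L^TW_L)=-\|V_L^TW_L\|^2,
$$

so $V_L=0$.

**Proof of (ii).** We show by downward induction on $\ell$ that if $c^Tg_\ell=0$ on every branch, then $c=0$. Let $w_a$ be the columns of $W_{\ell+1}$. Then

$$
c^Tg_\ell=\sum_ac_a(1-\tau_{\ell,a}^2)\,w_a^Tg_{\ell+1}.
$$

If $\ell=L-1$, take the even part in $\tau_{L-1}$. By (5) and Proposition 2, $c_aw_a^TS^{-1}y=0$ for every label, so $c_aw_a=0$. If $\ell<L-1$, then $g_{\ell+1}$ has entries in $K_{\ell+1}$. Proposition 2(i) gives $c_aw_a^Tg_{\ell+1}=0$ on every branch, and induction again gives $c_aw_a=0$.

In both cases $c=0$. Hence $g_\ell$ does not vanish on all branches, so $\ell>j$. Applying the claim to the columns of $V_\ell$ in (10) gives $V_\ell=0$. ∎

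### 3.3 Excluding Degeneracy: Hessian Inertia at Generic Inputs

**Theorem 1 (Strict Saddles in tanh Networks).** *Consider a tanh network of any depth and widths, with $p$ weights. Suppose that $Y$ keeps rank $d_L$ whenever at most $2p-1$ of its columns are deleted. Then the following hold for all $X$ outside a closed set of measure zero.*

*(i) Every second-order point of $\mathcal E$ has a positive definite Hessian, and there are finitely many such points.*

*(ii) Every $W$ is either escapable or one of finitely many strict local minima of $F$.*

*Proof.* **Proof of (i).** The set of inputs that admit a second-order point with singular Hessian is definable. By Fact 2, it suffices to show that its interior is empty. Finiteness then follows, because nondegenerate critical points are isolated.

Suppose the interior is nonempty. By Fact 2, there is a ball $\mathcal O$ of inputs on which we can select such a point $(W(X),Z(X))$ analytically and definably. We shrink $\mathcal O$ whenever needed. An analytic function that is not identically zero remains so, and it is nonzero almost everywhere.

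**Step 1: Elimination.** By Proposition 1(ii), the activities of sample $i$ are locally an analytic function of the weights and of its input $x_i$. After shrinking $\mathcal O$, these functions reproduce $Z(X)$. Substituting them into $\mathcal E$ gives a local reduced energy $\hat F(W,X)=\sum_if_i(W,x_i)$.

Let $H(X)$ be its weight Hessian at $W(X)$. This is the Schur complement of the activity block. By Fact 1, $H$ is positive semidefinite and singular throughout $\mathcal O$.

Let $DW$ be the Jacobian of $X\mapsto W(X)$. Call an analytic map $V:\mathcal O\to\mathbb R^p$ *admissible* if its values lie in a fixed proper affine subspace and

$$
V^TH\,DW=0\quad\text{on }\mathcal O .
$$

Differentiate the identity $\nabla_W\hat F(W(X),X)=0$ and multiply by $V^T$. For admissible $V$, every sample $i$ and every $X\in\mathcal O$, this gives

$$
\nabla_x\psi^{\,i}_V(x_i)=0. \tag{11}
$$

Here $\psi_V^{\,i}$ is (9) on the branch of sample $i$, with $W=W(X)$ and $V=V(X)$ held fixed in the derivative.

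Let $j$ be the largest index for which $E_j$ vanishes throughout $\mathcal O$, and put $j=0$ if there is none. By (3), all of $E_1,\dots,E_j$ vanish throughout $\mathcal O$.

**Step 2: Free samples.** Let $V$ be admissible. The map $X\mapsto(W(X),V(X))$ has rank at most $2p-1$, and its rank is locally constant at almost every $X$. Near such an $X$, its fiber is a manifold of codimension at most $2p-1$.

Call sample $i$ *free* if the projection of this fiber to $x_i$ is a submersion at $X$. A sample that is not free gives a nonzero normal vector to the fiber supported on the coordinates of $x_i$. These vectors are independent, so at most $2p-1$ samples are not free. The labels of the free samples therefore span $\mathbb R^{d_L}$.

Along the fiber, $W$ and $V$ are constant while the input of a free sample covers an open ball. On the resulting branch, $e_1,\dots,e_j$ vanish, and $\psi_V$ is constant by (11).

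Taking $V=0$ shows that $j<L$. Otherwise the forward map would equal a nonzero label on an open ball. By analyticity it would do so everywhere, although it vanishes at $x=0$.

For almost every $X$ we have $E_\ell\neq0$ for all $\ell>j$. By Proposition 1(i), $T_\ell$ then has full row rank for $\max(j,1)\le\ell<L$. In particular, the rows of these $W_\ell$ are nonzero and distinct up to sign. If $j\ge1$, then $\tau_j$ is the forward map to layer $j$. A linear relation among its entries would extend analytically to all inputs and contradict the rank of $T_j$. The free branches thus have type $j$.

We conclude that **Proposition 3 applies to every admissible $V$ at almost every $X$.**

**Step 3: The weights satisfy no special constraint.** Suppose that a nonzero linear functional $\alpha$ vanishes at $W(X)$ throughout $\mathcal O$. Since $H\succeq0$, the form $V^THV$ attains its minimum on the hyperplane $\alpha(V)=1$. At a minimizer, $V^TH$ is a multiple of $\alpha$, so $V^TH\,DW=0$. By Fact 2, we obtain on a smaller ball an admissible $V$ with $\alpha(V)=1$.

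If a column of $W_L$ vanished identically, we could take $\alpha$ to be one of its entries. Proposition 3(i) would force the same column of $V_L$ to vanish, contradicting $\alpha(V)=1$. So $W_L$ has no zero column for almost every $X$.

Now descend through $\ell=L-1,\dots,\max(j,1)$, assuming that $W_{\ell+1},\dots,W_L$ have no zero column almost everywhere. Proposition 3(ii) gives $\ell>j$, and $V_\ell=0$ for every admissible $V$. Hence no nonzero linear functional of $W_\ell$ vanishes identically. There are only countably many functionals with rational coefficients. So for almost every $X$, the matrix $W_\ell$ has no zero column and its rows are independent over $\mathbb Q$.

At the last stage we obtain $\max(j,1)>j$, so $j=0$.

**Step 4: Contradiction.** Since $H$ is singular, Fact 2 gives on a smaller ball an analytic null vector $V$ with one fixed coordinate equal to $1$. It is admissible. By Step 3 and Proposition 3(ii)–(iii), $V=0$ almost everywhere. This contradiction proves (i).

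**Proof of (ii).** Suppose $W$ is not escapable. Since $F\le\mathcal E$, every minimizer $Z$ of $\mathcal E(W,\cdot)$ makes $(W,Z)$ a second-order point. By (i), each such pair is a strict local minimum of $\mathcal E$, and only finitely many $W$ occur.

Suppose that $W^{(n)}\to W$, with $W^{(n)}\ne W$ and $F(W^{(n)})\le F(W)$. The corresponding minimizing activities are bounded, so a subsequence converges to a minimizer $Z$ for $W$. This contradicts the strict local minimality of $(W,Z)$. ∎

**Remark 2.** The theorem places no condition on the weights and does not assume that equilibria are unique. It covers networks with zero or duplicated neurons, as well as points where $F$ is not differentiable.

**Remark 3.** If $d_{L-1}\ge N$, no assumption on the data is needed. At a second-order point with $E_L\ne0$, Proposition 1(i) would give $\operatorname{rank}Z_{L-1}\ge N$, contradicting $E_LZ_{L-1}^T=0$. So $E_L=0$, and all errors vanish by (3). Every $W$ is then escapable or has zero energy.

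### 3.4 Rectified Networks: Reduction to the Grassmannian

**Third question.** *What changes when the last hidden layer can be rescaled?*

**Theorem 2 (Strict Saddles in Rectified Networks).** *Let $\phi_{L-1}(u)=\max(u,\kappa u)$ with $0\le\kappa\le1$. Let the other activations be definable and locally Lipschitz, as ReLU, tanh and softplus are. For any depth, widths, sample size and inputs, and for almost every $Y$, every $W$ is either escapable or a global minimum of $F$.*

*Proof.* Suppose $W$ is not escapable, and let $Z$ minimize $\mathcal E(W,\cdot)$. Write $k=d_{L-1}$, $A=Z_{L-1}$ and $\theta=(W_1,\dots,W_{L-1})$.

**Step 1: Hidden errors vanish.** For $s>0$, replace $(W_{L-1},A,W_L)$ by $(sW_{L-1},sA,W_L/s)$. This multiplies the error $E_{L-1}$ by $s$ and preserves the other errors. Hence $E_{L-1}=0$.

Suppose $\ell<L-1$ is the last hidden layer with $E_\ell\ne0$. Replacing $Z_\ell$ by $Z_\ell-tE_\ell$ lowers its energy term to first order and raises the next by $O(t^2)$. This contradicts the choice of $Z$.

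Thus $A$ equals the forward features $h(\theta)$. Optimality in $W_L$ and in $A$ gives

$$
E_LA^T=0,\qquad W_L^TE_L=0. \tag{12}
$$

If $E_L=0$, then $F(W)=0$ and we are done. Assume $E_L\ne0$.

**Step 2: The features have full rank.** Suppose $c^TA=0$ with $\|c\|=1$. Along $(W_L+tbc^T,\ A+tcv^T)$, the energy equals

$$
F(W)+t^2\Big[\tfrac12(1+\|W_Lc\|^2)\|v\|^2-b^TE_Lv\Big]+O(t^3).
$$

The bracket is negative for suitable $v$ and $b$, a contradiction. So $A$ has rank $k$, and $k<N$ by (12).

**Step 3: Eliminating the output weights.** On the Grassmannian of rank-$k$ orthogonal projectors in $\mathbb R^N$, put

$$
q_Y(P)=\tfrac12\|Y(I-P)\|^2 .
$$

The last term of (1) shows that $F\ge\min q_Y$ everywhere. When $h(\theta')$ has rank $k$, let $P(\theta')$ project onto its row space. Using the forward pass as the activities gives

$$
F\big(\theta',\,Yh(\theta')^\dagger\big)\le q_Y(P(\theta')). \tag{13}
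$$

By (12), the argument on the left is $W$ when $\theta'=\theta$, and equality holds there. Also by (12), $P(\theta)$ commutes with $Y^TY$.

The projectors that commute with $Y^TY$ are exactly the critical points of $q_Y$. They form finitely many disjoint compact manifolds, each a product of Grassmannians of eigenspaces. At a nonminimal one, some eigenvector in the kernel has a larger eigenvalue than some eigenvector in the range. Rotating the latter toward the former gives negative curvature.

**Step 4: Transversality.** By Fact 2, the set $\{\theta':\operatorname{rank}h(\theta')=k\}$ splits into finitely many analytic manifolds on which $h$ is analytic. This partition does not depend on $Y$.

On each piece, the map $(Q,\theta')\mapsto Q^TP(\theta')Q$, with $Q\in O(N)$, is a submersion. Moreover, $q_{YQ^T}(P)=q_Y(Q^TPQ)$. By the parametric transversality theorem, for Haar-almost every $Q$, the map $P$ on every piece is transverse to every critical manifold of $q_{YQ^T}$.

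The set of labels for which transversality fails is definable, hence measurable. Fubini's theorem and the rotation invariance of Lebesgue measure show that it has measure zero.

Take $Y$ outside this set, and suppose that $P(\theta)$ does not minimize $q_Y$. Tangent vectors to its critical manifold lie in the kernel of the Hessian of $q_Y$. By transversality, subtracting such a vector from a direction of negative curvature gives one in the image of $DP(\theta)$. Then (13) makes $W$ escapable, a contradiction. Hence $F(W)=\min q_Y$, and $W$ is a global minimum. ∎

**Remark 4.** Theorem 2 does not assert that a minimum exists. The rescaling in Step 1 can lower the energy while the weights diverge.

## 4 Examples: Classification and a Single Neuron

### 4.1 Classification with Deep tanh Networks

One-hot labels satisfy the hypothesis of Theorem 1 as soon as each class has $2p$ samples. Regression labels in general position satisfy it when $N\ge2p+d_L-1$. For such labels, adding arbitrarily small Gaussian noise to any fixed inputs makes every saddle of $F$ strict with probability one.

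The same noise does not remove the flat saddles of backpropagation. Near the origin, the squared loss is

$$
\tfrac12\|Y\|^2-\langle YX^T,\,W_L\cdots W_1\rangle+O(\|W\|^{L+1}).
$$

For $L\ge3$, the origin is a non-strict saddle whenever $YX^T\neq0$, which also holds with probability one.

### 4.2 A Single tanh Neuron

The local minima in Theorem 1 need not be global. For $L=2$ and unit widths,

$$
F(w_1,w_2)=\frac{\|Y-w_2\tanh(w_1X)\|^2}{2(1+w_2^2)}.
$$

The infimum is zero, as is seen by taking $w_1=0$ and $w_2\to\infty$. Choose $N\ge4$ distinct positive inputs and $Y=\tanh X$. The output Jacobian has rank two at $(1,1)$, because $x/\sinh(2x)$ is strictly decreasing for $x>0$. So $(1,1)$ is a nondegenerate minimum, and it persists under small changes of the data. For almost all nearby data no exact fit exists, so this local minimum has positive energy.

## 5 Conclusion

We have proved the strict saddle conjecture for generic data in nonlinear predictive coding networks of arbitrary depth. For rectified networks it holds at every sample size. For tanh networks it holds with fixed labels once the sample is large enough. Example (2) shows that the exceptional sets in both theorems can be nonempty.

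Elimination is used in two ways. Negative curvature is found in the joint energy, where each term involves only adjacent layers. Zero curvature is excluded in the reduced energy, where each sample can be varied separately. Conservation of inertia connects the two.

One case remains open: networks with only tanh activations, when $N>d_{L-1}$ but the labels fail the deletion condition of Theorem 1. This includes the range $d_{L-1}<N<2p$. Our results are also qualitative. They give no lower bound on the size of the negative curvature, and hence no bound on escape times.
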